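# On the number of extremal elements needed to approximate an exchangeable extreme-value copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai and Scherer showed that the $d$-variate symmetric stable tail dependence functions form a simplex. We determine how far the resulting mixture representation can be shortened. Every exchangeable extreme-value copula in dimension $d\ge2$ is within uniform distance $\varepsilon$ of one built from $O(\varepsilon^{-2}\log d)$ extremal elements. For small $\varepsilon$ and $\log d\ge\varepsilon^{-3}$, we construct a copula which requires this many, up to an absolute constant, however the extremal elements are chosen. With $o(\log d)$ extremal elements the error tends to one, already for a conditionally iid Marshall–Olkin copula.

## 1 Introduction

A $d$-variate extreme-value copula has the form $C_\ell(u)=\exp\{-\ell(-\log u_1,\dots,-\log u_d)\}$, where the *stable tail dependence function* $\ell$ is homogeneous of order one. Exchangeability of $C_\ell$ corresponds to symmetry of $\ell$, and we write $\mathfrak L^X_d$ for the set of symmetric stable tail dependence functions. With a uniformly distributed permutation $\Sigma$ of $\{1,\dots,d\}$, put

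$$\ell_q(x):=d\,\mathbb E\big[\max_i x_i\,q_{\Sigma(i)}\big],\qquad q,x\in[0,\infty)^d .$$

Mai, Scherer (2019) prove that $\mathfrak L^X_d$ is a simplex whose extremal elements are the $\ell_q$ with $q$ in the unit simplex $S_d$. Thus each $\ell\in\mathfrak L^X_d$ equals

$$\ell_\mu:=\int_{S_d}\ell_q\,\mu(\mathrm dq)\tag{1}$$

for a probability measure $\mu$, which is unique once permutations of $q$ are identified.

Because of this uniqueness, no extremal element can be removed from (1), and in general a continuum of them is present. The representation can therefore be shortened only at the price of an error, which leads to our question:

> *How many extremal elements does it take to reproduce an arbitrary exchangeable extreme-value copula up to a given uniform error?*

Let $\mathfrak M_{d,N}$ consist of the convex combinations of at most $N$ extremal elements. Let $N(d,\varepsilon)$ be the least $N$ such that for every $\ell\in\mathfrak L^X_d$ some $\ell'\in\mathfrak M_{d,N}$ satisfies $\|C_\ell-C_{\ell'}\|_\infty\le\varepsilon$.

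**Theorem 1.1 (The optimal number of extremal elements).** There are absolute constants $c_1,c_2,\varepsilon_0>0$ with the following properties.

(a) If $0<\varepsilon\le\varepsilon_0$ and $\log d\ge\varepsilon^{-3}$, then $N(d,\varepsilon)\ge c_1\,\varepsilon^{-2}\log d$.

(b) For all $d\ge2$ and $0<\varepsilon<1$, we have $N(d,\varepsilon)\le c_2\,\varepsilon^{-2}\log d$.

Some condition linking $d$ and $\varepsilon$ is needed in (a), since rounding $q$ to a grid shows that $N(2,\varepsilon)=O(1/\varepsilon)$.

### 1.1 What was known before?

We are not aware of earlier bounds on $N(d,\varepsilon)$. Stable tail dependence functions are restrictions of norms, see Molchanov (2008), so the closest work concerns the sparsification of sums of norms. Jambulapati et al. (2023) show that $O(\varepsilon^{-2}n\log(n/\varepsilon)(\log n)^{2.5})$ reweighted terms approximate any sum of seminorms on $\mathbb R^n$ with relative error $\varepsilon$. Applied directly to (1), this gives a bound that is superlinear in $d$. Applied to vectors that are constant on geometrically growing blocks, it gives $\varepsilon^{-3}\log d$ times further logarithmic factors.

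Reis, Rothvoss (2026) obtain $O(n/\varepsilon^2)$ terms for sums of absolute values of linear forms. Our auxiliary Lemmas 3.1 and 3.2 rest on their idea of tracking the volume of a Minkowski difference, combined with the term-by-term selection of Batson et al. (2012). What is specific to our problem is the expansion of $\ell_q$ in Lemma 3.4, which avoids the loss caused by discretization.

Regarding lower bounds, Andoni et al. (2014) show that cut sparsifiers of graphs on $n$ vertices can require order $n/\varepsilon^2$ edges. From such arguments we borrow the use of a bipartite graph with degree of order $\varepsilon^{-2}$, tested on random sets. Two difficulties are new here. A symmetric function cannot distinguish coordinates, so the graph must be stored in some other way. Moreover, each competing extremal element has $d-1$ free parameters, and one must rule out that it imitates many edges at once.

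### 1.2 Why does the number matter?

If $\ell'=\sum_{i\le N}\lambda_i\ell_{q_i}$, then $C_{\ell'}=\prod_{i\le N}C_{\ell_{q_i}}^{\lambda_i}$, and the Pickands measure is carried by at most $N$ permutation orbits. The sets $\mathfrak M_{d,N}$ are thus the parametric families that the simplex structure suggests. Although the extremal boundary has dimension $d-1$, Theorem 1.1(b) shows that these families approximate every exchangeable extreme-value copula as soon as $N/\log d\to\infty$. If instead $N/\log d\to0$, Lemma 2.2 shows that their worst-case error tends to one.

### 1.3 Outline and notation

Section 2 contains the lower bounds, Section 3 the matching upper bound, and Section 4 concludes. We often absorb mixture weights into the vectors, using $\lambda\ell_q=\ell_{\lambda q}$. The symbol $\mathbb I$ denotes an indicator, and $c_1,c_2,\dots$ are absolute constants.

## 2 Copulas that need many extremal elements

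We first translate uniform distance into relative error. We then treat a simple example, which explains the factor $\log d$, before turning to the construction behind Theorem 1.1(a).

**Lemma 2.1 (Uniform distance and relative error).** Let $\ell,\ell'\in\mathfrak L^X_d$, and let $r\in(0,1]$ be maximal with $r\ell\le\ell'\le\ell/r$. Then

$$\max\{(1-r)/e,\ 1-2\sqrt r\}\le\|C_\ell-C_{\ell'}\|_\infty\le1-r .$$

*Proof.* By homogeneity, the distance equals $\sup_{t>0}(e^{-rt}-e^{-t})$. The choices $t=1$ and $t=r^{-1/2}$ give the lower bounds. The upper bound follows from $e^{-rt}\le re^{-t}+1-r$. $\square$

### 2.1 A conditionally iid example

Let $x_{[1]}\ge\dots\ge x_{[d]}$ be the ordered entries of $x$, and consider

$$\ell(x)=\sum_{k=1}^d\big(\sqrt k-\sqrt{k-1}\big)\,x_{[k]}.\tag{2}$$

This defines the Marshall–Olkin copula generated by a $1/2$-stable subordinator, which is conditionally iid, see Mai, Scherer (2009). The function (2) is a Lorentz norm, whereas each $\ell_q$ is equivalent to an Orlicz norm by Kwapień, Schütt (1985). The proof below quantifies the classical difference between these two types of norm.

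**Lemma 2.2 (Failure below the logarithmic scale).** For $\ell$ as in (2), $d\ge2$ and every $\ell'\in\mathfrak M_{d,N}$,

$$\|C_\ell-C_{\ell'}\|_\infty\ge1-4\,(N/\log d)^{1/8}.$$

*Proof.* Write $\ell'=\sum_{i\le N}\ell_{q_i}$ with non-increasing vectors $q_i$, and put $\bar q:=\sum_iq_i$ and $H:=\sum_{k\le d}1/k$. Let $r$ be as in Lemma 2.1.

Let $\mathbf 1_k$ consist of $k$ ones followed by zeros. For non-increasing $q$, the value $\ell_q(\mathbf 1_k)=d\,\mathbb E[q_{\min\{\Sigma(1),\dots,\Sigma(k)\}}]$ is linear in $q$. With $k=\lceil d/j\rceil\le2d/j$ this yields

$$\sqrt{2d/j}\,/r\ \ge\ \ell'(\mathbf 1_k)\ \ge\ d\,\bar q_j\big(1-(1-j/d)^k\big)\ \ge\ d\,\bar q_j/2 .$$

Hence $d\sum_i\|q_i\|_2^2\le d\,\|\bar q\|_2^2\le8H/r^2$.

Now take $x_k=k^{-1/2}$, so that $\ell(x)\ge H/2$. For $w\ge0$ and $t>0$,

$$\sum_k(x_kw-t)_+=\int_t^\infty\#\{k:x_kw>s\}\,\mathrm ds\le w^2/t .$$

With $W=d\,q_{\Sigma(1)}$ we obtain $\ell_q(x)\le\inf_{t>0}(t+\mathbb E[W^2]/t)=2\sqrt d\,\|q\|_2$. The Cauchy–Schwarz inequality gives

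$$rH/2\le\ell'(x)\le2\sqrt{8NH}/r .$$

Thus $r^4\le128N/\log d$, and Lemma 2.1 yields the claim. $\square$

### 2.2 Impossibility of compressing a graph of scales

We store a graph in a symmetric function by letting its vertices be *scales*. Scale $j$ stands for $4^j$ entries of size $2^{-j}$.

Let $k\ge3$ be odd and $R:=\lceil\log_2k\rceil$. Let $M,L\in\mathbb N$ satisfy

$$2R\,(M+2kR)\le L,\qquad 2\cdot4^L\le d.\tag{3}$$

In $\{0,\dots,L\}$ we can then choose $M$ intervals $A_1,\dots,A_M$, each consisting of $R$ integers, and $2kR$ further single integers, so that any two of these $M+2kR$ pieces have distance greater than $R$. Denote the union of the intervals by $A$, the set of single integers by $B$, and put $J:=A\cup B$.

Split $B$ into sets $B_1,\dots,B_R$ of size $2k$, and join the $i$-th element of every $A_\alpha$ to all of $B_i$. This bipartite graph has $m:=2kRM$ edges. For each pair $(\alpha,b)$ there is exactly one edge $(a,b)$ with $a\in A_\alpha$.

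For an edge $(a,b)$, let $q^{ab}\in[0,\infty)^d$ have $4^a$ entries equal to $2^{-a}$, another $4^b$ entries equal to $2^{-b}$, and zeros elsewhere. Our example is

$$\ell:=\kappa\sum_{\text{edges }(a,b)}\ell_{q^{ab}}\in\mathfrak L^X_d,\qquad \frac1\kappa:=\sum_{\text{edges }(a,b)}\|q^{ab}\|_1.\tag{4}$$

It is a mixture of $m$ extremal elements.

**Lemma 2.3 (Impossibility of compression).** There are absolute constants $c_3>0$ and $k_0$ such that, for odd $k\ge k_0$ and $\ell$ as in (4), no $\ell'\in\mathfrak M_{d,N}$ with $N\le m/4$ satisfies $|\ell'-\ell|\le c_3k^{-1/2}\,\ell$.

*Proof.* Put $\eta:=10^{-5}$ and $\delta:=c_3k^{-1/2}$. The constant $c_3\le1$ is fixed at the end, and $k_0$ is then taken so large that $1/k\le\delta$ and $k>2/\eta$. Suppose that $\ell'=\kappa\sum_{i\le N}\ell_{q_i}$ satisfies $|\ell'-\ell|\le\delta\ell$, with $N\le m/4$.

*Step 1: Random test vectors.* For $q\in[0,\infty)^d$, $s>0$, $j\in J$ and $S\subset J$ define

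$$u_j(q,s):=4^{-j}\,\#\{l:2^jq_l>s\},\qquad p_S:=1-\exp\Big(-\sum_{j\in S}u_j\Big),\qquad p_j:=p_{\{j\}}.$$

The map $S\mapsto p_S$ is non-decreasing and subadditive, and $p_Sp_T=p_S+p_T-p_{S\cup T}$ for disjoint $S,T$.

Let $X_l:=\max_{j\in S}2^j\beta_{lj}$, where the $\beta_{lj}\in\{0,1\}$ are independent with $\mathbb P(\beta_{lj}=0)=\exp(-4^{-j})$. The components of $X$ are iid, and $\mathbb P(\max_lX_lq_l>s)=p_S(q,s)$. Therefore $\mathbb E[\ell_q(X)]=d\int_0^\infty p_S(q,s)\,\mathrm ds$. With the notation

$$\langle f\rangle:=\sum_{\text{edges }(a,b)}\int_0^\infty f(q^{ab},s)\,\mathrm ds,\qquad\langle f\rangle':=\sum_{i\le N}\int_0^\infty f(q_i,s)\,\mathrm ds,$$

our assumption implies

$$|\langle p_S\rangle'-\langle p_S\rangle|\le\delta\,\langle p_S\rangle,\qquad S\subset J.\tag{5}$$

For the vectors in (4) we have

$$u_j(q^{ab},s)=4^{a-j}\,\mathbb I_{\{s<2^{j-a}\}}+4^{b-j}\,\mathbb I_{\{s<2^{j-b}\}},\tag{6}$$

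and consequently

$$\int_0^\infty p_j(q^{ab},s)\,\mathrm ds\le2^{-|j-a|}+2^{-|j-b|},\qquad\sum_{j\in J}\langle p_j\rangle\le6m.\tag{7}$$

*Step 2: Pieces on the same side hardly interact.* Define the non-negative functions

$$D_A:=\sum_\alpha p_{A_\alpha}-p_A,\qquad D_B:=\sum_{b\in B}p_b-p_B,\qquad D:=D_A+D_B .$$

For an edge $(a,b)$ with $a\in A_\alpha$,

$$D\le\sum_{j\in J\setminus(A_\alpha\cup\{b\})}p_j,\tag{8}$$

and every $j$ in this sum has distance greater than $R$ from both $a$ and $b$. From (5) and (7) we conclude

$$\langle D\rangle\le4\cdot2^{-R}m\le4\delta m,\qquad\langle D\rangle'\le\langle D\rangle+12\delta m\le16\delta m.\tag{9}$$

*Step 3: Each competing vector serves only one edge.* Let $G:=\{(q,s):D<\eta^2/4\}$. At a point of $G$, the numbers $p_{A_\alpha}$ other than a largest one sum to less than $2\eta$. Otherwise, sorting all of them and distributing them alternately would give two groups, each with sum at least $\eta$. The corresponding unions $S_1,S_2$ would satisfy $p_{S_1},p_{S_2}\ge1-e^{-\eta}\ge\eta/2$, whence

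$$D_A\ge p_{S_1}+p_{S_2}-p_A=p_{S_1}p_{S_2}\ge\eta^2/4 .$$

The same statement holds for the numbers $p_b$, $b\in B$.

Fix $i\le N$. The vector $(u_j(q_i,s))_{j\in J}$ is non-increasing in $s$ and takes finitely many values. Among those with $(q_i,s)\in G$ there is thus a componentwise largest one. Let $\alpha_i$ and $b_i$ maximize $p_{A_\alpha}$ and $p_b$ at this value. By monotonicity, whenever $(q_i,s)\in G$,

$$\sum_{\alpha\ne\alpha_i}p_{A_\alpha}\le2\eta,\quad\sum_{b\ne b_i}p_b\le2\eta,\quad\text{and so}\quad\sum_{(\alpha,b)\ne(\alpha_i,b_i)}p_{A_\alpha}p_b\le2\eta\sum_{j\in J}p_j .$$

Call the pairs $(\alpha_i,b_i)$, $i\le N$, and their edges *used*. By (5) and (7),

$$\sum_{(\alpha,b)\text{ unused}}\langle\mathbb I_G\,p_{A_\alpha}p_b\rangle'\le24\eta m.\tag{10}$$

*Step 4: A test for the unused edges.* At most $m/4=k|A|/2$ edges are used. So at least half of the vertices $a\in A$ have $k$ or more unused edges. For each such vertex, *select* exactly $k$ of them. At least $m/4$ edges are selected.

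Let $\xi_b$, $b\in B$, be independent uniform signs, and put $T:=\{b:\xi_b=1\}$ and $\bar T:=B\setminus T$. Let $S$ consist of those $a\in A$ for which the sum of $\xi_b$ over the selected edges $(a,b)$ is positive. Averaging over the signs, define

$$\Theta:=\mathbb E[p_S(p_T-p_{\bar T})],\qquad\Theta_0:=\mathbb I_G\sum_{\alpha,b}\mathbb E[\xi_b\,p_{S\cap A_\alpha}]\,p_b .$$

Since $p_S(p_T-p_{\bar T})=p_T-p_{\bar T}-p_{S\cup T}+p_{S\cup\bar T}$, (5) and (7) give $|\langle\Theta\rangle-\langle\Theta\rangle'|\le12\delta m$.

The function $\sum_it_i-1+\prod_i(1-t_i)$ vanishes at zero and is non-decreasing in each $t_i\in[0,1]$. Hence

$$\Big|p_S-\sum_\alpha p_{S\cap A_\alpha}\Big|\le D_A,\qquad\Big|p_T-p_{\bar T}-\sum_b\xi_bp_b\Big|\le D_B .$$

On $G$ we have $\sum_\alpha p_{A_\alpha}\le2$, and thus $|\Theta-\Theta_0|\le2D$. Off $G$ we have $|\Theta-\Theta_0|\le1\le4D/\eta^2$. Together with (9), this shows

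$$|\langle\Theta_0\rangle-\langle\Theta_0\rangle'|\le(12+80\eta^{-2})\,\delta m.\tag{11}$$

*Step 5: Evaluation of the test.* Let $(a,b)$ be the edge belonging to $(\alpha,b)$, and put $S':=(S\cap A_\alpha)\setminus\{a\}$. Then

$$p_{S\cap A_\alpha}=p_{S'}+\mathbb I_{\{a\in S\}}\,p_a\,(1-p_{S'}).$$

Distinct elements of $A_\alpha$ have disjoint neighborhoods, so $S'$ is independent of the signs of the neighbors of $a$. Therefore $\mathbb E[\xi_b\,p_{S\cap A_\alpha}]$ vanishes if the edge is not selected. Otherwise it equals $\gamma\,p_a\,\mathbb E[1-p_{S'}]$, where

$$\gamma:=2^{-k}\binom{k-1}{(k-1)/2}\ge\frac1{3\sqrt k}.$$

In particular, (10) gives $\langle\Theta_0\rangle'\le24\eta\gamma m\le\gamma m/600$.

All terms of $\Theta_0$ are non-negative. To bound $\langle\Theta_0\rangle$ from below, we keep for each selected edge $(a,b)$ only its own vector $q^{ab}$ and $s\in(1/2,1)$. There, (6) shows $u_a,u_b\ge1$ and $\sum_ju_j\le8/3$, while (8) shows $D\le4^{-R}<\eta^2/4$. Consequently,

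$$\langle\Theta_0\rangle\ge\frac m4\cdot\frac\gamma2\,(1-e^{-1})^2\,e^{-8/3}\ge\frac{\gamma m}{300}.$$

Now (11) implies $1/1800\le(12+80\eta^{-2})\,c_3$, which is false for sufficiently small $c_3$. $\square$

*Proof of Theorem 1.1(a).* Let $k$ be the largest odd integer with $c_3k^{-1/2}\ge6\varepsilon$. For small $\varepsilon_0$, it is of order $\varepsilon^{-2}$ and at least $k_0$. Put $L:=\lfloor\log_4(d/2)\rfloor$ and $M:=\lfloor L/(4R)\rfloor$. Since $\log d\ge\varepsilon^{-3}$, a small $\varepsilon_0$ also ensures $M\ge2kR$. So (3) holds, and $m\ge kL/4$.

By Lemma 2.1, $\|C_\ell-C_{\ell'}\|_\infty\le\varepsilon\le1/(2e)$ implies $|\ell'-\ell|\le6\varepsilon\,\ell$. Lemma 2.3 therefore gives $N(d,\varepsilon)>kL/16$. $\square$

## 3 A matching upper bound

We expand $\ell_q$ into seminorms on spaces of dimension $O(m\log d)$, $m=1,2,\dots$, with coefficients that decay geometrically in $m$. All of them have to be approximated with the same vectors $q$ and the same weights, so we begin with a sampling scheme that achieves this.

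### 3.1 Sampling several sums of seminorms at once

Let $V$ be a finite, symmetric, spanning subset of the unit sphere of some norm on $\mathbb R^n$. For an even function $f:V\to\mathbb R$ put

$$P_u(f):=\{z\in\mathbb R^n:z\cdot v+f(v)\le u\ \text{ for all }v\in V\},\qquad Z(f):=\frac{\int_{\mathbb R}e^{-u}\operatorname{vol}P_u(f)\,\mathrm du}{n!\,\operatorname{vol}P_1(0)} .$$

Then $Z(0)=1$, and $Z(f+c)=e^{-c}Z(f)$ for constants $c$.

**Lemma 3.1 (A volume potential).**

(a) For each even $f$ there is a probability vector $w_f$ on $V$ such that every seminorm $g$ satisfies
$$Z(f\pm g)\ge Z(f)\Big(1\mp\sum_{v\in V}w_f(v)\,g(v)\Big).$$

(b) If $Z(f)\ge e^{-R}$ and $Z(-f)\ge e^{-R}$, then $\max_V|f|\le2R+6n$.

*Proof.* (a) Let $F_v(u)$ be the part of $P_u(f)$ on which the constraint for $v$ is an equality, and put $a_v(u):=\operatorname{vol}_{n-1}F_v(u)/\|v\|_2$. Splitting $\mathbb R^n$ according to the maximizing $v$ gives

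$$\int e^{-u}\operatorname{vol}P_u(f)\,\mathrm du=\int e^{-\max_v(z\cdot v+f(v))}\,\mathrm dz=\sum_v\int e^{-u}a_v(u)\,\mathrm du .$$

We take $w_f(v)$ proportional to the $v$-th summand. It then suffices to prove

$$\operatorname{vol}P_u(f\pm g)\ge\operatorname{vol}P_u(f)\mp\sum_va_v(u)\,g(v).\tag{12}$$

Choose vectors $b_v$ with $b_v\cdot v=g(v)$ and $b_v\cdot v'\le g(v')$ for all $v'$. Each of the prisms $F_v(u)\pm[0,1]\,b_v$ has volume $a_v(u)g(v)$.

Let $z\in P_u(f)\setminus P_u(f+g)$, and let $t\in[0,1)$ be maximal with $z\in P_u(f+tg)$. Some constraint $v$ is then an equality, and $z+tb_v\in F_v(u)$. So the prisms $F_v(u)-[0,1]\,b_v$ cover $P_u(f)\setminus P_u(f+g)$. This proves (12) for $f+g$.

Next let $g(v)>0$ and $z\in F_v(u)+tb_v$ with $0<t\le1$. Then $z\cdot v'+f(v')-u\le t\,g(v')$ for all $v'$, with equality at $v$. Hence $z\in P_u(f-g)\setminus P_u(f)$, and $v$ maximizes $(z\cdot v'+f(v')-u)/g(v')$ among all $v'$ with $g(v')>0$. These affine functions of $z$ are distinct, because no two points of $V$ are positive multiples of each other. So the prisms $F_v(u)+(0,1]\,b_v$ overlap only in null sets. This proves (12) for $f-g$.

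(b) Let $\alpha:=\max f$ and $\beta:=\min f$. Since $f$ is even, $P_u(f)$ is empty for $u<\alpha$. Otherwise it is contained in $(u-\beta)P_1(0)$. Thus

$$Z(f)\le e^{-3\alpha/4}\int_\beta^\infty e^{-u/4}\,\frac{(u-\beta)^n}{n!}\,\mathrm du=4^{n+1}e^{-(3\alpha+\beta)/4},$$

and likewise $Z(-f)\le4^{n+1}e^{(\alpha+3\beta)/4}$. As $(n+1)\log4\le3n$, we get $3\alpha+\beta\le4(R+3n)$ and $\alpha+3\beta\ge-4(R+3n)$. These inequalities imply $\alpha\le2R+6n$ and $\beta\ge-2R-6n$. $\square$

**Lemma 3.2 (Simultaneous sampling).** Let $\mu$ be a probability measure with finite support $Q$. For finitely many indices $k$, let $(h_{k,q})_{q\in Q}$ be seminorms on $\mathbb R^{n_k}$, and let $\omega_k>0$ satisfy $\sum_k\omega_k\le1$. Write $h_{k,\nu}:=\int h_{k,q}\,\nu(\mathrm dq)$. For each $N\in\mathbb N$ there are a random non-negative measure $\nu$ on $Q$ with at most $N$ atoms and random variables $\Delta_k\ge0$ such that

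$$|h_{k,\nu}-h_{k,\mu}|\le\Delta_k\,h_{k,\mu},\qquad\mathbb E[\Delta_k]\le66\max\{\delta_k,\sqrt{\delta_k}\},\qquad\delta_k:=\frac{n_k}{\omega_kN}.$$

*Proof.* After discarding families that vanish identically and factoring out kernels, we may assume that every $h_{k,\mu}$ is a norm. We may also assume $\sum_k\omega_k=1$. Let $V_k$ be a finite symmetric $\zeta_k$-net of the unit sphere of $h_{k,\mu}$, where $\zeta_k:=\min\{1/2,\sqrt{\delta_k}\}$. Put $\theta_k:=\frac14\,\omega_k\min\{1,\sqrt{\delta_k}\}$.

Start from $\nu_0:=0$. Given $\nu_{i-1}$, let $f_k$ be the restriction of $\theta_kh_{k,\nu_{i-1}}$ to $V_k$, and set

$$a_k^\pm(q):=\sum_{v\in V_k}w_{\pm f_k}(v)\,h_{k,q}(v),\qquad\rho:=\frac12\sum_k\omega_k\,(a_k^++a_k^-).$$

All of these functions have $\mu$-integral one. Draw $q_i$ from $\rho\,\mathrm d\mu$, and obtain $\nu_i$ by adding the mass $1/\rho(q_i)$ at $q_i$. Finally, put $\nu:=\nu_N/N$.

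We fix $k$ and omit it from the notation. The variables $X_i^\pm:=a^\pm(q_i)/\rho(q_i)$ lie in $[0,2/\omega]$ and have conditional mean one. So their conditional second moments are at most $2/\omega$, and $\theta X_i^\pm\le1/2$. Apply Lemma 3.1(a) in each step, together with $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. For both signs we obtain

$$\log Z\big(\pm\theta N(h_\nu-1)\big)\ge-R,\qquad R:=\sum_\pm\Big(\theta\,\Big|\sum_{i\le N}(X_i^\pm-1)\Big|+\theta^2\sum_{i\le N}(X_i^\pm)^2\Big).$$

Orthogonality of martingale differences gives $\mathbb E[R]\le2\theta\sqrt{2N/\omega}+4\theta^2N/\omega$. By Lemma 3.1(b), the error $\Delta':=\max_V|h_\nu-1|$ is at most $(2R+6n)/(\theta N)$. Hence

$$\mathbb E[\Delta']\le4\sqrt{\frac2{\omega N}}+\frac{8\theta}\omega+\frac{6n}{\theta N}\le32\max\{\delta,\sqrt\delta\}.$$

The maximum of $h_\nu$ on the whole unit sphere is at most $(1+\Delta')/(1-\zeta)\le2(1+\Delta')$. So $|h_\nu-1|\le2\Delta'+2\zeta=:\Delta$ on the sphere. $\square$

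### 3.2 Expanding an extremal element

We use the following fact, see Lovász (1983). If $F$ is a non-decreasing submodular function on the subsets of a finite set $E$ with $F(\emptyset)=0$, then $z\mapsto\int_0^\infty F(\{e:|z_e|>s\})\,\mathrm ds$ is a seminorm on $\mathbb R^E$.

**Lemma 3.3 (Set functions carried by small sets).** Let $K\in\mathbb N$, and let $\phi:2^E\to[0,1]$ vanish at $\emptyset$ and on all sets with more than $K$ elements. Then $z\mapsto\int_0^\infty\phi(\{e:|z_e|>s\})\,\mathrm ds$ is the difference of two seminorms, each at most $7K^2\|z\|_\infty$.

*Proof.* Define $\psi(0):=0$ and $\psi(j+1)-\psi(j):=2(K+1-j)_+$. Then $\psi$ is concave, non-decreasing and at most $6K^2$. At $j\le K$ its first difference is at least $2$, and its second difference equals $-2$. The first and second differences of $\phi$ obtained by adding elements to a set $U$ have modulus at most $2$, and they vanish if $|U|>K$. So $\psi(|U|)+\phi(U)$ and $\psi(|U|)$ are both non-decreasing and submodular. $\square$

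From now on let $L:=\lfloor\log_2d\rfloor$. We divide the positions $1,\dots,d$ into the blocks $I_j:=\{i\le d:2^j\le i<2^{j+1}\}$, $0\le j\le L$, and write $j(i)$ for the index of the block containing $i$.

With a non-increasing $x\in[0,\infty)^d$ we associate a random array $(y_{j,r})$. We put $y_{j,0}:=x_{2^j}$. The entries $y_{j,1},\dots,y_{j,|I_j|}$ are the numbers $x_i$, $i\in I_j$, in uniformly random order, independently for different blocks. For $r>|I_j|$ we put $y_{j,r}:=0$. Finally, let $Y_m:=(y_{j,r})_{0\le j\le L,\,0\le r\le m}$.

**Lemma 3.4 (Expansion into low-dimensional seminorms).** For each $q\in S_d$ there are seminorms $h_{0,q}$ on $\mathbb R^{L+1}$ and $h^\pm_{m,q}$ on $\mathbb R^{(L+1)(m+1)}$, $1\le m\le d$, such that every non-increasing $x\in[0,\infty)^d$ satisfies

$$\ell_q(x)=h_{0,q}(Y_0)-\sum_{m=1}^d2^{-m/4}\,\mathbb E\big[h^+_{m,q}(Y_m)-h^-_{m,q}(Y_m)\big].\tag{13}$$

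Moreover, $h_{0,q}(Y_0)\le2\,\ell_q(x)$ and $h^\pm_{m,q}(Y_m)\le2^{14}m^4\,\ell_q(x)$ for every realization of the array.

*Proof.* We may assume $q_1\ge\dots\ge q_d$. We say that a permutation $\sigma$ places *item* $\sigma(i)$ at *position* $i$. Of two items, the one with the smaller index is called *heavier*. Let $r_\sigma(i)$ be the rank of $\sigma(i)$ among the items in its block, the heaviest having rank one.

*Step 1: A coarse majorant.* Put

$$M(\sigma):=\max_iq_{\sigma(i)}\,y_{j(i),r_\sigma(i)},\qquad\hat M(\sigma):=\max_iq_{\sigma(i)}\,y_{j(i),0}\ \ge\ M(\sigma).$$

Take $\Sigma$ independent of the array. Within each block, items are then matched uniformly at random with entries of $x$, so $d\,\mathbb E[M(\Sigma)]=\ell_q(x)$.

The expression $h_{0,q}(Y_0):=d\,\mathbb E[\max_iq_{\Sigma(i)}|y_{j(i),0}|]$ defines a seminorm. We have $y_{j(i),0}\le x_{\lceil i/2\rceil}$, and the vector $(x_{\lceil i/2\rceil})_i$ is a sum of two vectors, each dominated by a permutation of $x$. Hence $h_{0,q}(Y_0)\le2\,\ell_q(x)$.

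Now fix a realization of the array and a level $s>0$. Call position $i$ *active* in $\sigma$ if $q_{\sigma(i)}y_{j(i),0}>s$. If $M(\sigma)\le s$, position $1$ is not active, because $y_{0,1}=y_{0,0}$. Divide the other positions into four classes $c=1,\dots,4$ according to the parities of $i$ and $j(i)$.

Let $\mathcal B_{m,c}$ be the set of those $\sigma$ for which $M(\sigma)\le s$, exactly $m$ positions are active, and $c$ is the first class containing at least $m/4$ of them. Then

$$\sum_\sigma\big(\hat M(\sigma)-M(\sigma)\big)=\sum_{m=1}^d\sum_{c=1}^4\int_0^\infty|\mathcal B_{m,c}|\,\mathrm ds.\tag{14}$$

*Step 2: Swapping items produces the factor $2^{-m/4}$.* Fix $m$ and $c$. The pairs $\{\lfloor i/2\rfloor,i\}$ with $i$ in class $c$ are disjoint. Call such a pair *hot* if its heavier item $l$ satisfies $q_l\,y_{j(i),0}>s$. Let $H(\sigma)$ be the number of hot pairs. Let $\sigma^\flat$ arise from $\sigma$ by swapping items within hot pairs so that the heavier one occupies the later position $i$.

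Swaps within hot pairs do not change which pairs are hot. So each $\sigma^\flat$ has exactly $2^{H(\sigma)}$ preimages.

If $\sigma\in\mathcal B_{m,c}$, then $\sigma^\flat=\sigma$. Indeed, all entries of $x$ in block $j(i)-1$ are at least $y_{j(i),0}$, so a heavier item in the earlier position of a hot pair would force $M(\sigma)>s$. Moreover $H(\sigma)\ge m/4$, since every active position of class $c$ makes its pair hot. It follows that

$$|\mathcal B_{m,c}|=2^{-m/4}\sum_\sigma\phi_\sigma,\qquad\phi_\sigma:=2^{m/4-H(\sigma)}\,\mathbb I_{\{\sigma^\flat\in\mathcal B_{m,c}\}}\in[0,1].\tag{15}$$

*Step 3: Each $\phi_\sigma$ is a set function carried by small sets.* Fix $\sigma$ as well. To each position $i$ we attach all triples $(l,j,r)$ such that

- $l=\sigma(i)$, or $l$ is lighter than $\sigma(i)$ and occupies the position paired with $i$;
- $j\in\{j(i),j(i)+1\}$ and $j\le L$;
- $0\le r\le m$.

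There are at most $4(m+1)$ such triples, and each satisfies

$$q_l\,y_{j,r}\le q_{\sigma(i)}\,y_{j(i),0}.\tag{16}$$

Let $E$ be the set of all attached triples, which depends neither on the array nor on $s$. Put $U:=\{(l,j,r)\in E:q_l\,y_{j,r}>s\}$.

We claim that $U$ determines $\phi_\sigma$. The triple which decides whether a pair is hot is attached to the position of its heavier item. So $U$ determines $H(\sigma)$ and $\sigma^\flat$.

Next, $(\sigma^\flat(i),j(i),r)\in E$ for every $i$ and $r\le m$. This is clear if $\sigma^\flat(i)=\sigma(i)$. In a swapped pair the heavier item was in the earlier position, and both items and both blocks are attached to that position. So $U$ determines the active positions of $\sigma^\flat$.

If there are exactly $m$ of these, their ranks are at most $m$, because heavier items in the same block are active too. Only active positions can cause $M(\sigma^\flat)>s$. Hence $U$ decides whether $\sigma^\flat\in\mathcal B_{m,c}$, which proves the claim. We regard $\phi_\sigma$ as a function of $U$, with value zero on sets that occur for no $x$, array and level.

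Suppose that $\phi_\sigma(U)\ne0$. Then $\sigma^\flat$ has $m\ge1$ active positions, so $U\neq\emptyset$. Every hot pair contains one of them, and $\sigma$ agrees with $\sigma^\flat$ outside the hot pairs. So $\sigma$ has at most $2m$ active positions. By (16), $|U|\le8m(m+1)\le16m^2$.

*Step 4: The seminorms.* Apply Lemma 3.3 with $K=16m^2$, and compose with the linear map $Y_m\mapsto(q_l\,y_{j,r})_{(l,j,r)\in E}$. We obtain

$$\int_0^\infty\phi_\sigma\,\mathrm ds=g^+_{m,c,\sigma}(Y_m)-g^-_{m,c,\sigma}(Y_m)$$

with seminorms that do not depend on $x$. By (16), both values are at most $7\cdot2^8m^4\,\hat M(\sigma)$. Put

$$h^\pm_{m,q}:=\frac d{d!}\sum_{c=1}^4\sum_\sigma g^\pm_{m,c,\sigma}.$$

Step 1 yields the asserted bound on $h^\pm_{m,q}(Y_m)$. Inserting (15) into (14), multiplying by $d/d!$ and averaging over the array gives (13). $\square$

*Proof of Theorem 1.1(b).* We have $|\ell_q(x)-\ell_{q'}(x)|\le d\,\|q-q'\|_\infty\|x\|_\infty$ and $\ell(x)\ge\|x\|_\infty$. By Lemma 2.1, at the cost of a uniform error $\varepsilon/2$, we may therefore assume that $\ell=\ell_\mu$ with $\mu$ finitely supported.

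Let $N\ge L+1$ and $\tau:=\sqrt{(L+1)/N}\le1$. Apply Lemma 3.2 to the family $h_{0,q}$ with weight $1/3$ and to the families $h^\pm_{m,q}$ with weights $1/(3(m+1)^2)$. These weights sum to less than one. The resulting errors satisfy

$$\mathbb E[\Delta_0]\le198\,\tau,\qquad\mathbb E[\Delta_m^\pm]\le198\,(m+1)^3\,\tau .$$

The law of the array does not depend on $q$, so we may integrate (13) with respect to $\nu-\mu$. The bounds in Lemma 3.4 give

$$|\ell_\nu(x)-\ell_\mu(x)|\le\Delta\,\ell_\mu(x),\qquad\Delta:=2\Delta_0+2^{14}\sum_{m=1}^d2^{-m/4}m^4\,(\Delta_m^++\Delta_m^-).$$

This holds for all non-increasing $x$, and by symmetry for all $x$. Since $\sum_{m\ge1}2^{-m/4}m^4(m+1)^3$ is finite, $\mathbb E[\Delta]\le c_4\tau$ with an absolute constant $c_4\ge1$.

For $N:=\lceil16c_4^2\,\varepsilon^{-2}(L+1)\rceil$, some realization therefore has $\Delta\le\varepsilon/4$. The choice $x=(1,0,\dots,0)$ shows $|\nu(S_d)-1|\le\Delta$. Hence $\ell':=\ell_\nu/\nu(S_d)$ lies in $\mathfrak M_{d,N}$, and Lemma 2.1 applies with $r\ge(1-\Delta)/(1+\Delta)\ge1-\varepsilon/2$. As $L+1\le3\log d$, the proof is complete. $\square$

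## 4 Conclusion

The simplex representation of an exchangeable extreme-value copula can always be shortened to $O(\varepsilon^{-2}\log d)$ extremal elements, with uniform error at most $\varepsilon$. For $\varepsilon\le\varepsilon_0$ and $\log d\ge\varepsilon^{-3}$, the example (4) shows that only the constant in this bound can be improved. The logarithmic growth in $d$ is necessary even for conditionally iid copulas. The order of $N(d,\varepsilon)$ when $\varepsilon$ is very small compared with $1/\log d$ is not determined here.
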